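\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[textwidth=7in,textheight=9in]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\sign}{sign}

\title{Minimax Regret for Restless Bandits Driven by an\\ Unknown Marginally Stable Linear Gaussian System}
\author{Claude}
\date{Autonomous unpublished manuscript}

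\begin{document}
\maketitle

\begin{abstract}
In a restless bandit, rewards keep changing whether or not the learner observes them. We study the model of Gornet and Sinopoli, in which each reward is a linear measurement of an unknown linear Gaussian dynamical system. They bound the regret $R_n$ over $n$ rounds by $O(n)$, assuming a bounded state covariance. We assume only a bounded prediction error, so eigenvalues may lie on the unit circle or arbitrarily close to it. We give an algorithm with $R_n\le R_n^*+\tilde O(n^{2/3})$, where $R_n^*$ is the least regret of any policy that knows the system. The bound involves no stability margin or mixing time, and we prove that the exponent $2/3$ is minimax optimal. We also determine which systems in this class admit sublinear $R_n$. Every fixed system has $R_n^*=\Theta(n)$ or $R_n^*=\tilde\Theta(\sqrt n)$, according to a geometric condition on the action vectors, and in the second case the same algorithm has $R_n=\tilde O(\sqrt n)$.
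\end{abstract}

\section{Introduction}

In a stochastic multi-armed bandit, a learner picks one of $k$ actions per round and sees only that action's reward. Its regret $R_n$ is its expected shortfall over $n$ rounds from the best action of each round. When rewards drift, an observation is useful both for learning the dynamics and for tracking their current state.

Gornet and Sinopoli \cite{GS24} model the drift by an unknown Linear Gaussian Dynamical System (LGDS). Their main theorem \cite[Theorem 2]{GS24} bounds $R_n$ by a linear function of $n$, whose slope scales with an assumed bound on the state covariance. They leave open the best performance that any algorithm can obtain. Their model allows spectral radius one, but the theorem does not: with controllable noise, a bounded state covariance forces the spectral radius below one. Random walks and undamped oscillations are therefore excluded, and the bound diverges as they are approached.

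We address the open question on a class that includes these systems. The difficulty is that rewards need not mix. A single exploratory action can cost $\sqrt n$, and the cumulative reward can fluctuate by $n^{3/2}$.

\medskip
\noindent\textbf{Our Contributions:}
\begin{itemize}
\item We replace the bound on the state covariance by a bound on the prediction error (Section \ref{sec:problem}).
\item We prove that revealing the current state is worth only $O(\log L)$ reward over the next $L$ rounds, even if the system never forgets that state (Section \ref{sec:predict}).
\item We propose Reference-based Optimistic Search (ROS). Our main result, Theorem \ref{thm:main}, replaces the linear bound of \cite{GS24} by the smallest possible regret $R_n^*$ plus $\tilde O(n^{2/3})$, uniformly up to and including the unit circle. Theorem \ref{thm:dichotomy} shows that ROS has $R_n=\tilde O(\sqrt n)$ on every system of the class where any policy has $R_n=o(n)$ (Section \ref{sec:algo}).
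\item We construct a family of systems on which every learner has worst-case $R_n-R_n^*=\Omega(n^{2/3})$ (Section \ref{sec:lower}).
\end{itemize}

\noindent\textbf{Related Work}

\noindent For a \emph{known} LGDS, Gornet, Mo and Sinopoli prove linear upper bounds \cite{GMS25a}, and linear lower bounds in terms of the steady-state covariance of the state \cite{GMS25b}. That covariance does not exist in our sublinear case. Trella et al.\ \cite{Trella} learn an unknown latent autoregression, with sublinear regret when the process noise is small enough relative to the horizon. Here the noise is fixed. Hwang et al.\ \cite{Hwang} treat latent dynamics driven by the actions, against an open-loop benchmark. Sublinear regret against the best informed policy is known for finite restless Markov bandits \cite{Ortner} and finite partially observed models \cite{Xiong}, under ergodicity conditions that enter the constants. Tsiamis and Pappas \cite{TP} handle marginal stability in pure prediction, where there are no actions.

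Several of our tools are borrowed. These are stability of time-varying Kalman filters \cite{AM}, one predictor per window of actions \cite{GS24}, optimistic maximum likelihood \cite{Liu}, the elliptical potential argument \cite{APS}, policy comparison by switching at a random time \cite{KL}, and uniformly perturbed leaders \cite{KV}. The lower bound adapts the common random walk that Cesa-Bianchi, Dekel and Shamir \cite{CDS} and Dekel et al.\ \cite{DDKP} use for bandits with switching costs. Our model has no such cost, so we create one from the information lost at a switch.

\section{Problem Formulation}\label{sec:problem}

For rounds $t\ge1$ and actions $a\in[k]$, $k\ge2$, let
\begin{equation}\label{eq:lgds}
\begin{cases}
z_{t+1}=\Gamma z_t+\xi_t, & z_1\sim\N(m_1,P_1),\\
Y_t^a=\ip{c_a}{z_t}+\eta_t^a, & X_t=Y_t^{A_t}.
\end{cases}
\end{equation}
Here $z_t\in\R^d$, and $z_1$, $\xi_t\sim\N(0,Q)$ and $\eta_t^a\sim\N(0,\sigma^2)$ are independent. A \emph{policy} chooses $A_t$ from the earlier actions, the observed rewards $X_1,\dots,X_{t-1}$, and independent randomness. The parameter $\theta=(\Gamma,Q,c_1,\dots,c_k,\sigma^2,m_1,P_1)$ is unknown. Only one action is observed per round, so giving each action its own measurement noise does not change the problem of \cite{GS24}.

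For a window $\ba=(a_1,\dots,a_s)\in[k]^s$, put $\Xi_t(\ba)=(Y_{t-s}^{a_1},\dots,Y_{t-1}^{a_s})^\top$. Also put $\Sigma_\ell=\sum_{i=0}^{\ell-1}\Gamma^iQ(\Gamma^i)^\top$. Let $\Theta=\Theta(k,d,s,B)$ be the set of systems that satisfy the following assumptions.

\begin{assumption}[Marginal stability]\label{as:stable}
$\|\Gamma^t\|\le B$ for all $t\ge0$. The norms of $Q,P_1,m_1$ and each $c_a$ are at most $B$, and $1/B\le\sigma^2\le B$.
\end{assumption}
\begin{assumption}[Controllability]\label{as:control}
$\Sigma_d\succeq I/B$.
\end{assumption}
\begin{assumption}[Bounded prediction error]\label{as:predict}
For each $\ba\in[k]^s$ there is a matrix $H_\ba$ with $\|H_\ba\|\le B$ and $\E\|z_t-H_\ba\Xi_t(\ba)\|^2\le B$ for all $t>s$.
\end{assumption}

Under Assumption \ref{as:stable} there are coordinates in which
\begin{equation}\label{eq:split}
z_t=(u_t,v_t),\qquad \Gamma=\operatorname{diag}(U,\Gamma_0),\qquad c_a=(f_a,g_a),
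\end{equation}
where $U$ is orthogonal and $\Gamma_0$ has spectral radius $\rho(\Gamma_0)<1$. Either block may be absent.

\begin{remark}\label{rem:class}
Every system with $\sigma>0$ covered by \cite[Theorem 2]{GS24} lies in $\Theta$ for large $B$, with $H_\ba=0$. When $\rho(\Gamma)=1$, Assumption \ref{as:predict} holds for large $B$ if, for each $\ba$, the matrix $O_\ba$ with rows $f_{a_j}^\top U^{j-1}$ has full column rank. Indeed, one can predict $u_t$ by $U^sO_\ba^\dagger\Xi_t(\ba)$ and $v_t$ by $0$. If some pair $(\Gamma,c^\top)$ is detectable, as \cite{GS24} assumes, this rank condition holds with $s=\dim u$ for almost every $(c_1,\dots,c_k)$. The reason is that $\det O_\ba$ is a polynomial that is nonzero at $c_1=\dots=c_k=c$.

The constant $B$ does not conceal a stability margin. For example, the scalar systems with $(c_1,c_2)=(1,2)$, $Q=\sigma^2=P_1=1$, $m_1=0$ and any $\Gamma\in[-1,1]$ all lie in one class.
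\end{remark}

The regret of \cite{GS24} and its least possible value are
\begin{equation}\label{eq:regret}
R_n=\sum_{t=1}^n\E\Big[\max_a\ip{c_a}{z_t}-X_t\Big],\qquad R_n^*=\inf_{\text{policies}}R_n .
\end{equation}
The infimum is taken for the given $\theta$ and $n$, so it includes policies that know both. Our learner knows only $(k,d,s,B)$; Remark \ref{rem:unknown} removes the need for $(d,s,B)$. Unless stated otherwise, $C,c>0$ depend only on $(k,d,s,B)$ and may change from line to line.

\section{Predicting the Reward without a Stability Margin}\label{sec:predict}

Given $\theta$ and the history, $z_t$ has law $\N(m_t,P_t)$. With $c=c_{A_t}$, the Kalman filter is
\begin{equation}\label{eq:kalman}
\begin{gathered}
S_t=c^\top P_tc+\sigma^2,\qquad K_t=\Gamma P_tc/S_t,\qquad F_t=\Gamma-K_tc^\top,\qquad \nu_t=X_t-\ip{c}{m_t},\\
m_{t+1}=\Gamma m_t+K_t\nu_t,\qquad P_{t+1}=F_tP_tF_t^\top+Q+\sigma^2K_tK_t^\top .
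\end{gathered}
\end{equation}
The matrix $P_t$ depends only on the action sequence. Let $\mathcal P$ consist of all $P$ such that $0\preceq P\preceq P_t$ for some $t$ and some action sequence. This set is bounded by a constant, because for $t>s$ the filter is at least as accurate as the predictor in Assumption \ref{as:predict}. It is invariant under \eqref{eq:kalman}, because the covariance update is monotone. A \emph{belief} is a pair $b=(m,P)\in\R^d\times\mathcal P$, identified with its Gaussian law.

The filter forgets even when the state does not. The next lemma is proved in Appendix \ref{app:filter}; part (a) is a uniform version of a classical fact \cite{AM}.

\begin{lemma}\label{lem:filter}
There are constants $\lambda\in(0,1)$ and $r_0>0$ with the following properties.
\begin{enumerate}[(a)]
\item From any belief and along any actions, $\|F_{j-1}\cdots F_i\|\le C\lambda^{j-i}$.
\item Start two filters from beliefs $b_0,b_0'$ and feed them the same data. Then $\|P_j-P_j'\|\le C\lambda^{2j}\|P_0-P_0'\|$. If the data come from any policy run on a system with initial law $b_0'$, then $\E\|m_j-m_j'\|^2\le C\lambda^{2j}(1+\|m_0-m_0'\|^2)$.
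\item Fix a history and $\theta_0\in\Theta$. The map $\theta\mapsto(m_t^\theta,P_t^\theta)$ is holomorphic on the complex polydisc of radius $r_0$ about $\theta_0$. There it satisfies $\|P_t^\theta-P_t^{\theta_0}\|\le C\|\theta-\theta_0\|$ and $\|m_t^\theta\|\le C(1+\max_{i<t}|X_i|)$.
\end{enumerate}
\end{lemma}

Let $V_\ell^\pi(b)$ be the expected reward of policy $\pi$ over $\ell$ rounds from belief $b$, and let $V_\ell=\max_\pi V_\ell^\pi$. A player who is told the initial state can earn $\Phi_\ell(b)=\E_{z\sim b}V_\ell(z,0)\ge V_\ell(b)$. The following theorem, proved in Appendix \ref{app:value}, bounds this advantage. It allows a learner to plan over short blocks and still compete with the optimal policy for the whole horizon.

\begin{theorem}\label{thm:value}
Let $M_L=\sup_{\ell\le L}\sup_b[\Phi_\ell(b)-V_\ell(b)]$. Then $M_L\le C\log(2L)$. Moreover, for $\ell\le L$:
\begin{enumerate}[(a)]
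\item an optimal first action $a$ for $V_\ell(m,P)$ satisfies $\ip{c_a}{m}\ge\max_{a'}\ip{c_{a'}}{m}-M_L$;
\item every policy satisfies $\Phi_\ell(b)-V_\ell^\pi(b)\le V_L(b)-V_L^\pi(b)+2M_L$.
\end{enumerate}
\end{theorem}

\subsection{Learning a Coarse Predictor}

For each power of two $T\ge T_0$, where $T_0$ is a large constant, \emph{epoch} $T$ consists of the rounds in $(T,2T]$. Its parameters are
\[
\iota=\lceil\log T\rceil,\qquad r=\iota^2,\qquad \Lambda=\iota^6,\qquad \Delta=4k^2s\Lambda,\qquad L=\lceil T^{1/3}\rceil .
\]
Fix a $T^{-6}$-net $\Theta_T\subset\Theta$ with at most $T^C$ points, and fix matrices $H_\ba$ for each point.

A \emph{type} is a triple $(\ba,a,j)\in[k]^s\times[k]\times\{0,\dots,r\}$. Each $\theta\in\Theta_T$ defines a predictor $G^\theta$ by $(G^\theta_{\ba,a,j})^\top=c_a^\top\Gamma^jH_\ba$. The \emph{residual} of a predictor $G$ for this type at time $t$ is
\[
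Y_{t+j}^a-G_{\ba,a,j}^\top\Xi_t(\ba).
\]
A \emph{probe} plays the window $\ba$ and then plays $a$ for $j+1$ rounds. It reveals this residual for every $G$.

To prepare for epoch $T$, the learner probes each type $\iota^2$ times. These $O(\iota^4)$ probes are evenly spaced in $(T/2,T]$. Let $\hat G$ be the member of $\{G^\theta:\theta\in\Theta_T\}$ whose largest absolute residual on the probes is smallest. During the epoch, the \emph{forecasts} are
\[
\hat Y^a_{t+j|t}=\hat G_{\ba,a,j}^\top\Xi_t(\ba),\qquad \ba=(A_{t-s},\dots,A_{t-1}).
\]
Let $\mathcal G_T$ be the event that all residuals of $\hat G$ with $T<t\le t+j\le2T$ have absolute value at most $\Lambda$. This event covers every window, including those that are not played.

\begin{lemma}\label{lem:coarse}
$\Prob_\theta(\mathcal G_T^c)\le Ce^{-c\iota^2}$ for $\theta\in\Theta_T$, and $\Prob_\theta(\mathcal G_T^c)\le CT^{-3}$ for all $\theta\in\Theta$.
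\end{lemma}

The proof is in Appendix \ref{app:coarse}.

\section{Reference-Based Optimistic Search}\label{sec:algo}

Call action $a$ \emph{safe} at round $t$ if $\hat Y^a_{t|t}\ge\max_{a'}\hat Y^{a'}_{t|t}-\Delta$. A policy is safe if all its actions are. The \emph{reference policy} $\pi^{\rm ref}$ is the safe policy
\begin{equation}\label{eq:ref}
A_t=\arg\max_a\big(\hat Y^a_{t|t}+\zeta_t^a\big),\qquad \zeta_t^a\text{ independent and uniform on }[0,\Delta].
\end{equation}
Two runs of this policy that share the perturbations quickly merge, whatever their pasts. As a result, the advantage of a safe policy over $\pi^{\rm ref}$ is a sum of small local terms, although the rewards themselves are large. ROS is optimistic about this advantage.

Let $h_t$ be the learner's information before round $t$. Write $\Prob_{\theta'}(\cdot\mid h_t)$ for the Gaussian law of \eqref{eq:lgds} under $\theta'$, conditioned on the entries of $Y$ observed so far. Under the true parameter this is the actual conditional law given $h_t$. Let $\mathcal L_t(\theta')$ be the log-likelihood of those entries. The \emph{plausible set} $\mathcal C_t$ consists of all $\theta'\in\Theta_T$ such that
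\begin{equation}\label{eq:plausible}
\mathcal L_t(\theta')\ge\max_{\Theta_T}\mathcal L_t-\iota^2,\qquad
\Prob_{\theta'}(\mathcal G_T^c\mid h_t)\le T^{-4},\qquad \|m_t^{\theta'}\|\le T .
\end{equation}
In the second condition $\hat G$ is held at its computed value. At the start of a block, ROS solves
\begin{equation}\label{eq:optimism}
\max_{\theta'\in\mathcal C_t,\ \pi\text{ safe}}D_{\theta'}(\pi),\qquad
D_{\theta'}(\pi)=\E^\pi_{\theta'}\Big[\sum_{i=0}^{L-1}X_{t+i}\,\Big|\,h_t\Big]-\E^{\pi^{\rm ref}}_{\theta'}\Big[\sum_{i=0}^{L-1}X_{t+i}\,\Big|\,h_t\Big].
\end{equation}
There are finitely many models and actions, so backward induction gives a measurable maximizer.

\begin{algorithm}[h]
\textbf{Input:} $k,d,s,B$\\
Carry out all probes at their scheduled times. Before the first epoch, play arbitrarily in the other rounds.\\
\For{each epoch $T$}{
Compute $\hat G$ from the probes in $(T/2,T]$\\
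\While{a non-probe round of the epoch remains, the next one being $t$}{
\eIf{rounds $t,\dots,t+L+r$ lie in the epoch and contain no probe}{
\tcp{Play one block}
Let $(\theta',\pi)$ solve \eqref{eq:optimism}; if $\mathcal C_t=\emptyset$, take $\pi=\pi^{\rm ref}$\\
Draw $\tau\in\{0,\dots,L-1\}$ and $\beta\in\{0,1\}$ uniformly and independently\\
Follow $\pi$ for $\tau+\beta$ rounds, then $\pi^{\rm ref}$ for $r+1-\beta$ rounds
}{Follow $\pi^{\rm ref}$ for one round}
}}
\caption{Reference-based Optimistic Search (ROS)}
\end{algorithm}

\subsection{Regret Performance}

Both theorems of this subsection are proved in Appendix \ref{app:regret}.

\begin{theorem}\label{thm:main}
For every $\theta\in\Theta$ and $n\ge2$, we have $R_n^*\le Cn$, and ROS satisfies
\[
R_n\le R_n^*+Cn^{2/3}(\log n)^C .
\]
\end{theorem}

To find when $R_n$ itself can be sublinear, use the coordinates \eqref{eq:split}. Call a system \emph{separated} if each vertex of the polytope $\operatorname{conv}\{f_1,\dots,f_k\}$ equals $f_a$ for exactly one action $a$. If $\rho(\Gamma)<1$, all $f_a$ coincide and the system is not separated. If $\rho(\Gamma)=1$, almost every choice of action vectors is separated.

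\begin{theorem}\label{thm:dichotomy}
Fix $\theta\in\Theta$ with distinct action vectors. For all large $n$, with constants that may depend on $\theta$, the regret $R_n$ of ROS satisfies the following.
\begin{enumerate}[(a)]
\item If the system is separated, then $c\sqrt n\le R_n^*\le R_n\le C\sqrt n(\log n)^{12}$.
\item Otherwise $R_n^*\ge cn$, and $R_n\le\big(1+Cn^{-1/3}(\log n)^C\big)R_n^*$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:unknown}
A system that lies in some class lies in $\Theta(k,i,i,i^2)$ for all large $i$, after its state is padded with unobserved white noise. The proofs treat each epoch separately. One may therefore run epoch $T$, and the probes that prepare it, with an index $i(T)\to\infty$. Let it grow so slowly that $T$ exceeds the corresponding $T_0$ and $C(\log T)^C=T^{o(1)}$. This learner knows only $k$. On each fixed system it satisfies the upper bounds above with $n^{o(1)}$ in place of the logarithmic factors.
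\end{remark}

\section{A Matching Lower Bound}\label{sec:lower}

Let $\gamma>0$ be a small absolute constant and $\kappa=\gamma^4$. Let $w_t$ be a Gaussian random walk with $w_1\sim\N(0,\kappa)$ and increments $\N(0,\kappa^2)$. Independently, let $y_t^i$, for $i\in\{\pm1\}$ and $t\ge0$, be i.i.d.\ $\N(0,1/2)$. There are four actions $(i,b)\in\{\pm1\}^2$, with rewards
\begin{equation}\label{eq:hard}
Y_t^{(i,b)}=(1+\chi i\phi)\,w_t+y_t^i+2\gamma b\,y_{t-1}^i+\eta_t^{(i,b)},\qquad \sigma^2=\tfrac12-2\gamma^2 .
\end{equation}
Here $0<\phi\le1/2$, and only the sign $\chi\in\{\pm1\}$ is unknown. The state is $(w_t,y_t^{1},y_{t-1}^{1},y_t^{-1},y_{t-1}^{-1})$. These systems lie in $\Theta(4,5,1,B)$ for an absolute constant $B$, since a rescaled copy of the last reward predicts $w_t$ with bounded error.

The walk hides $\chi$ except when the learner switches between the groups $i=\pm1$. A switch wastes what the learner knew about $y^i_{t-1}$, and we show that this costs a constant amount of reward. Appendix \ref{app:lower} balances the two effects.

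\begin{theorem}\label{thm:lower}
Let $k\ge4$, $d\ge5$, $s\ge1$, and let $B$ be large enough in terms of $d$. For all large $n$, every learner has
\[
\sup_{\theta\in\Theta}\,(R_n-R_n^*)\ge cn^{2/3}.
\]
This remains true if the supremum is restricted to systems with $\rho(\Gamma)<1$.
\end{theorem}

\section{Conclusion}

For marginally stable systems with bounded prediction error, the minimax cost of not knowing the system is $\tilde\Theta(n^{2/3})$. The regret of \cite{GS24} can be sublinear exactly on separated systems. ROS attains the rate $\sqrt n$ on those, up to logarithms, and attains $R_n/R_n^*\to1$ on all the others.

These guarantees are statistical. ROS searches a net and solves partially observed planning problems, so it is not computationally efficient, and the power of the logarithm in Theorem \ref{thm:main} grows with $k$ and $d$. The hard systems in Theorem \ref{thm:lower} depend on $n$, so that theorem does not rule out faster rates for a fixed system or a fixed stability margin. Nontrivial Jordan blocks on the unit circle are covered neither here nor by the theorem of \cite{GS24}.

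\appendix

\section{Proof of Lemma \ref{lem:filter}}\label{app:filter}

\begin{proof}
(a) Start the filter at step $0$. Fix $t$ and a unit vector $x_t$, and define backwards
\[
x_j=F_j^\top x_{j+1},\qquad q_j=x_{j+1}^\top Qx_{j+1}+\sigma^2(K_j^\top x_{j+1})^2 .
\]
By \eqref{eq:kalman}, $x_{j+1}^\top P_{j+1}x_{j+1}=x_j^\top P_jx_j+q_j$, so $\sum_jq_j\le C$. We also have $\|x_j-\Gamma^\top x_{j+1}\|\le C\sqrt{q_j}$ and $\|Q^{1/2}x_{j+1}\|^2\le q_j$. For $d\le j\le t$, Assumption \ref{as:control} therefore gives
\[
\|x_j\|^2\le B\sum_{i<d}\|Q^{1/2}(\Gamma^\top)^ix_j\|^2\le C\sum_{i=1}^dq_{j-i}.
\]
The indices $j<d$ are handled by $\|F_j\|\le C$. Hence $\sum_{j\le t}\|x_j\|^2\le C$.

Let $\Pi_{t,j}=F_{t-1}\cdots F_j$. Letting $x_t$ range over a basis gives $\sum_{j\le t}\|\Pi_{t,j}\|^2\le C$. In particular all these products are bounded, and
\[
(t-i)\|\Pi_{t,i}\|^2\le\sum_{j=i+1}^t\|\Pi_{t,j}\|^2\|\Pi_{j,i}\|^2\le C .
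\]
So all products of some constant length $\ell_0$ have norm at most $1/2$, which proves (a).

(b) The relations $P_{j+1}-Q=F_jP_j\Gamma^\top$ and $F_jP_jc_{A_j}=\sigma^2K_j$ give
\begin{equation}\label{eq:riccati}
P_{j+1}-P_{j+1}'=F_j(P_j-P_j')F_j'^\top .
\end{equation}
With (a), this proves the first claim and $\|K_j-K_j'\|\le C\lambda^{2j}$. Next,
\[
m_{j+1}-m_{j+1}'=F_j(m_j-m_j')+(K_j-K_j')\nu_j',\qquad \E(\nu_j')^2\le C .
\]
Unroll this recursion and apply (a) and the triangle inequality in $L^2$.

(c) Read \eqref{eq:kalman} as a rational recursion over the complex numbers, with $Q$ and $P_1$ symmetric. Let $E_t=P_t^\theta-P_t^{\theta_0}$. While $E_t$ and $\theta-\theta_0$ are small, $S_t^\theta$ stays away from zero, and \eqref{eq:riccati} gives
\[
E_{t+1}=F_t^{\theta_0}E_t(F_t^{\theta_0})^\top+O(\|E_t\|^2+\|\theta-\theta_0\|).
\]
For small $r_0$, part (a) and induction give $\|E_t\|\le C\|\theta-\theta_0\|$ for all $t$. So no denominator vanishes, and $\|F_t^\theta-F_t^{\theta_0}\|\le Cr_0$. After shrinking $r_0$, products of $\ell_0$ consecutive matrices $F_t^\theta$ have norm at most $3/4$. The bound on the mean follows from $m^\theta_{t+1}=F_t^\theta m_t^\theta+K_t^\theta X_t$.
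\end{proof}

\section{Proof of Theorem \ref{thm:value}}\label{app:value}

\begin{proof}
Write $J_\ell=\Phi_\ell-V_\ell\ge0$, and define
\[
\reg(b,a)=\E_{z\sim b}\Big[\max_{a'}\ip{c_{a'}}{z}-\ip{c_a}{z}\Big],\qquad \dist(b,b')=\|m-m'\|+\|P-P'\|^{1/2}.
\]
The greedy action, which maximizes $\ip{c_a}{m}$, has $\reg(b,a)\le C$. This also shows $R_n^*\le Cn$.

\emph{Step 1: continuity.} Under any policy the variables $\bar\nu_j=\nu_j/\sqrt{S_j}$ are i.i.d.\ standard normal, and the policy can be written as a function of them. Use the same function and the same variables from two initial beliefs. The actions then agree, and
\[
m_j-m_j'=\Gamma^j(m-m')+\sum_{i<j}\Gamma^{j-1-i}\big(K_i\sqrt{S_i}-K_i'\sqrt{S_i'}\big)\bar\nu_i .
\]
Lemma \ref{lem:filter}(b) now gives $|V_\ell(b)-V_\ell(b')|\le C\ell(\|m-m'\|+\|P-P'\|)$. Hence $J_\ell\le C\ell$. Since $\|P^{1/2}-P'^{1/2}\|\le\|P-P'\|^{1/2}$, the function $J_\ell$ is $C\ell$-Lipschitz and $\reg(\cdot,a)$ is $C$-Lipschitz for $\dist$.

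\emph{Step 2: a short control problem.} Choose an integer $1\le q\le C\log(2L)$ with $L\lambda^q\le1$. For $\ell\le q$ we have $J_\ell\le Cq$, so fix $q<\ell\le L$. For $j\le q$, let
\[
W_j(b)=\min_\pi\E\Big[\sum_{i=j}^{q-1}\reg(b_i,A_i)+J_{\ell-q}(b_q)\,\Big|\,b_j=b\Big].
\]
Greedy play shows that $0\le W_j\le M':=M_L+Cq$. By dynamic programming,
\[
V_\ell(b)=\E_{z_0\sim b}\Big[\sum_{i<q}\max_a\ip{c_a}{z_i}+V_{\ell-q}(z_q,0)\Big]-W_0(b).
\]
The first term is linear in the law $b$. Therefore
\begin{equation}\label{eq:JW}
J_\ell(b)=W_0(b)-\E_{z\sim b}W_0(z,0).
\end{equation}

\emph{Step 3: imitating the informed player.} Let $\pi_z$ be a deterministic policy attaining $W_0(z,0)$. Define two laws for $z\sim b$ together with a $q$-round history of $\pi_z$. Under $\Prob'$ the system starts at $z$. Under $\Prob$ it starts at an independent draw from $b$. Let $b_j$ and $b_j'$ be the filters started at $b$ and $(z,0)$. Given $z$ and the history, $b_j$ is the correct belief under $\Prob$, and $b_j'$ is the correct belief under $\Prob'$.

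Lemma \ref{lem:filter}(b) gives $\E'\dist(b_j,b_j')^2\le C\lambda^{2j}$. All predictive variances lie in $[1/B,C]$, so the chain rule gives $\KL(\Prob'\|\Prob)\le C_0$ for a constant $C_0$. By Step 1 and the choice of $q$,
\begin{equation}\label{eq:cost}
\E_{z\sim b}W_0(z,0)\ge\E'Z-C,\qquad Z:=\sum_{j<q}\reg(b_j,A_j)+W_q(b_q)\ge0 .
\end{equation}

\emph{Step 4: contraction.} Fix $\epsilon>0$ with $\log\frac1{2\epsilon}\ge2(C_0+\log2)$. If $W_0(b)\le(1-\epsilon)M'$, then \eqref{eq:JW} gives $J_\ell(b)\le(1-\epsilon)M'$. Otherwise consider
\[
N_j=(1+\epsilon)M'-W_j(b_j)-\sum_{i<j}\reg(b_i,A_i).
\]
By Bellman's inequality this is a supermartingale under $\Prob$, and $N_0\le2\epsilon M'$. Stop it at the first $j<q$ with $\sum_{i\le j}\reg(b_i,A_i)>\epsilon M'$, or at $q$ if there is none. This is a stopping time because $A_j$ is known before the reward of step $j$. The stopped value is nonnegative, and it is at least $M'$ on $E=\{Z\le\epsilon M'\}$. Thus $\Prob(E)\le2\epsilon$.

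Data processing gives $\Prob'(E)\log(1/\Prob(E))\le C_0+\log2$. So $\Prob'(E)\le1/2$ and $\E'Z\ge\epsilon M'/2$. By \eqref{eq:JW} and \eqref{eq:cost}, $J_\ell(b)\le(1-\epsilon/2)M'+C$. Combining the cases and taking the supremum,
\[
M_L\le(1-\epsilon/2)M_L+Cq .
\]
Since $M_L$ is finite by Step 1, we obtain $M_L\le Cq$.

\emph{Consequences.} Playing $a$ and then acting optimally earns $\ip{c_a}{m}+\E V_{\ell-1}(z_1,0)-\E J_{\ell-1}(b_1)$. The middle term does not depend on $a$, which gives (a). For (b), let $x=\E V_{L-\ell}(z_\ell,0)$. Concatenating optimal policies gives $V_L\ge V_\ell+x-M_L\ge\Phi_\ell+x-2M_L$, while $V_L^\pi\le V_\ell^\pi+x$.
\end{proof}

\section{Analysis of ROS}

We bound the error of the forecasts, then the error of the optimistic models, and then the regret. Within epoch $T$, an event is \emph{negligible} if its probability is at most $Ce^{-c\iota^2}$. A union of $T^C$ such events is negligible. By Cauchy--Schwarz, a negligible event contributes $O(1)$ to the mean of any variable with second moment at most $T^C$.

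We use two elementary facts about laws $\Prob,\Prob'$ of an interaction. First, Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
|\E Z-\E'Z|\le\big(2(\E Z^2+\E'Z^2)\TV(\Prob,\Prob')\big)^{1/2}.
\end{equation}
Second, suppose the record is cut just before some reward, by a rule that uses only what precedes that reward. Splitting an event according to whether a cut occurs, and applying Pinsker's inequality to the cut record, gives
\begin{equation}\label{eq:cut}
\TV(\Prob,\Prob')\le\Prob(\text{a cut occurs})+\KL(\Prob_{\rm cut}\|\Prob'_{\rm cut})^{1/2}.
\end{equation}

\begin{lemma}\label{lem:transfer}
If $\theta,\theta'\in\Theta$ and $\|\theta-\theta'\|\le T^{-6}$, their laws of $(Y_t^a)_{t\le2T,\,a\in[k]}$ are within $CT^{-3}$ in total variation. The expected reward of any fixed policy over any interval in $[1,2T]$ differs by at most $C$ between them.
\end{lemma}

\begin{proof}
Telescoping gives $\|\Gamma^t-\Gamma'^t\|\le tB^2\|\Gamma-\Gamma'\|$. So the entries of the two mean vectors differ by at most $CT^{-5}$, and those of the two covariance matrices by at most $CT^{-4}$. The dimension is $2kT$ and both covariances dominate $I/B$. The Gaussian formula gives $\KL\le CT^{-6}$, and Pinsker's inequality gives the first claim. The second follows from \eqref{eq:cs}, since $\sum_{t\le2T}\max_a|Y_t^a|$ has second moment at most $CT^3$.
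\end{proof}

\subsection{Prediction Error}\label{app:coarse}

\begin{proof}[Proof of Lemma \ref{lem:coarse}]
By Lemma \ref{lem:transfer} it suffices to treat $\theta\in\Theta_T$. The residuals of $G^\theta$ are Gaussian with second moment at most $C(r+1)\le C\iota^2$. Outside a negligible event, all its probe residuals are at most $\iota^2$ in absolute value, and hence so are those of $\hat G$.

Consecutive probes are separated by at least $\ell\ge cT/\iota^4$ rounds, and we may assume $\ell\ge2d$. Put $\Omega_j=\sum_{i<j}\Gamma^i(\Gamma^i)^\top$. Assumption \ref{as:stable} gives $\Gamma^{i+j}(\Gamma^{i+j})^\top\preceq B^2\Gamma^i(\Gamma^i)^\top$. Assumption \ref{as:control} gives $\Omega_{\ell-d}\preceq B\sum_{i<\ell-d}\Gamma^i\Sigma_d(\Gamma^i)^\top\preceq Bd\,\Sigma_\ell$. Therefore, for $t\le2T$,
\begin{equation}\label{eq:gramian}
\E z_tz_t^\top\preceq C\Omega_{2T}\preceq C\iota^4\Omega_{\ell-d}\preceq C\iota^4\Sigma_\ell .
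\end{equation}

Call a candidate predictor \emph{bad} if one of its residuals in the epoch has second moment above $\iota^{10}$ under $\theta$. Residuals of the offending type have the form $x^\top z_{t-s}+e_t$. Here $x$ does not depend on $t$, and $e_t$ is centered, independent of $z_{t-s}$ and of all earlier rounds, with variance at most $C\iota^2$. So \eqref{eq:gramian} gives $x^\top\Sigma_\ell x\ge c\iota^6$.

Given the earlier probes, the residual at each probe of this type is thus Gaussian with variance at least $c\iota^6$. It lies in $[-\iota^2,\iota^2]$ with probability at most $C/\iota\le1/2$. All $\iota^2$ of them do so with probability at most $2^{-\iota^2}$. A union bound over $\Theta_T$ shows that it is negligible for $\hat G$ to be bad. Finally, by Gaussian tails and another union bound, it is negligible for any candidate that is not bad to have a residual above $\Lambda=\iota^6$ in absolute value.
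\end{proof}

\subsection{Model Error}

Assume that the true $\theta$ lies in $\Theta_T$. Let $\mu_t^{\theta'}$ and $S_t^{\theta'}$ be the predictive mean and variance of $X_t$ under $\theta'$, given $h_t$ and $A_t$. Put
\[
e_t(\theta')=(\mu_t^{\theta'}-\mu_t^\theta)^2+(S_t^{\theta'}-S_t^\theta)^2 .
\]
The variances lie in $[1/B,C]$. Hence the two predictive densities $p,p'$ satisfy $\KL(p\|p')\le Ce_t(\theta')$ and
\begin{equation}\label{eq:bhat}
-\log\int\sqrt{pp'}=\frac{(\mu-\mu')^2}{4(S+S')}+\frac12\log\frac{S+S'}{2\sqrt{SS'}}\ge c\,e_t(\theta').
\end{equation}
Let block $j$ of the epoch start at $t_j$ and use $(\theta_j,\pi_j)$. Put $E_j=\sum_{t\in\text{block }j}e_t(\theta_j)$, with $E_j=0$ if $\mathcal C_{t_j}$ is empty.

\begin{lemma}\label{lem:model}
Outside a negligible event, $\theta\in\mathcal C_t$ throughout the epoch and $\sum_j\min(1,E_j)\le C\iota^C$.
\end{lemma}

\begin{proof}
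Fix $\theta'\in\Theta_T$ and let $l_t=\mathcal L_t(\theta')-\mathcal L_t(\theta)$. Both $\exp(l_t)$ and, by \eqref{eq:bhat}, $\exp(l_t/2+c\sum_{i<t}e_i(\theta'))$ are nonnegative supermartingales started at one. By Ville's inequality, outside a negligible event both stay below $e^{\iota^2}$ for every $\theta'$. Then $\theta$ passes the first test in \eqref{eq:plausible}, and
\begin{equation}\label{eq:past}
\sum_{i<t}e_i(\theta')\le C\iota^2\qquad\text{for all }\theta'\in\mathcal C_t .
\end{equation}
By Markov's inequality, $\theta$ fails the second test at a given time with probability at most $T^4\Prob_\theta(\mathcal G_T^c)$, which is negligible. The state $z_t$ and its conditional mean $m_t^\theta$ are sub-Gaussian at scale $C\sqrt T$. So failure of the third test is negligible, and we may also assume $|X_t|\le T$ for all $t\le2T$.

We next linearize the dependence on the parameter. Partition $\Theta$ into $C$ cells, each inside a polydisc of radius $r_0/2$ with center $\theta_0\in\Theta$. By Lemma \ref{lem:filter}(c) and Cauchy's estimates, the Taylor coefficients of $(\mu_t^{\theta'},S_t^{\theta'})$ in the variables $(\theta'-\theta_0)/r_0$ are at most $CT$. Truncating at degree $C\iota$ leaves an error of at most $1/T$ on the cell. Let $\psi(\theta')\in\R^D$ list these monomials, using separate coordinates for each cell. Then $D\le C\iota^C$, $\|\psi\|\le C$, and
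\[
(\mu_t^{\theta'},S_t^{\theta'})^\top=\Psi_t\psi(\theta')+O(1/T)\qquad\text{for all }\theta'\in\Theta ,
\]
where $\Psi_t\in\R^{2\times D}$ has entries of size at most $CT$ and does not depend on $\theta'$.

Put $\mathbf M_j=\sum_{t\in\text{block }j}\Psi_t^\top\Psi_t$, $\mathbf V_j=I+\sum_{i<j}\mathbf M_i$ and $x_j=\psi(\theta_j)-\psi(\theta)$. By \eqref{eq:past}, $x_j^\top\mathbf V_jx_j\le C\iota^2$. Hence
\[
E_j\le2x_j^\top\mathbf M_jx_j+C/T\le C\iota^2\tr(\mathbf V_j^{-1}\mathbf M_j)+C/T .
\]
Finally, $\min\{1,\tr(\mathbf V_j^{-1}\mathbf M_j)\}\le2\log(\det\mathbf V_{j+1}/\det\mathbf V_j)$. These logarithms telescope to at most $CD\iota$.
\end{proof}

\subsection{Regret Performance}\label{app:regret}

Keep $\theta\in\Theta_T$, and let $b_t$ be the true belief. Define the planning loss $\delta_j=V_L(b_{t_j})-V_L^{\pi_j}(b_{t_j})\ge0$, with values computed under $\theta$.

\begin{lemma}\label{lem:block}
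If $\theta\in\mathcal C_{t_j}$, then $\delta_j\le C+CLr\Delta\,\big(\E[\min(1,E_j)\mid h_{t_j}]\big)^{1/2}$.
\end{lemma}

\begin{proof}
Write $t=t_j$ and condition on $h_t$. Under each plausible model, $\sum_{i<L}\max_a|Y_{t+i}^a|$ has $L^2$ norm at most $CLT$. So an event of probability $O(T^{-4})$ contributes $O(L/T)$ to any expected $L$-round reward.

\emph{Step 1: optimism.} Run the optimal $L$-round policy of $\theta$. Outside a negligible event, the Kalman predictions of all actions are within $\Lambda$ of their rewards. If $\mathcal G_T$ also holds, Theorem \ref{thm:value}(a) shows that each chosen action has a forecast within $M_L+4\Lambda\le\Delta$ of the largest. So some safe policy has value at least $V_L(b_t)-C$. By \eqref{eq:optimism},
\begin{equation}\label{eq:opt}
\delta_j\le C+D_{\theta_j}(\pi_j)-D_\theta(\pi_j).
\end{equation}

\emph{Step 2: merging.} Fix $\theta'\in\mathcal C_t$. Let $\pi^{(i)}$ follow $\pi_j$ for $i$ rounds and then follow $\pi^{\rm ref}$. Run $\pi^{(i)}$ and $\pi^{(i+1)}$ on the same arrays $Y$ and $\zeta$. They agree before round $t+i$, and both use \eqref{eq:ref} after it.

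Call a round \emph{clear} if the $k$ numbers $Y^a+\zeta^a$ are pairwise more than $2\Lambda$ apart. Given $Y$, rounds are clear independently, each with probability at least $1-\binom k2 4\Lambda/\Delta\ge1-1/(2s)$. On $\mathcal G_T$, rule \eqref{eq:ref} selects $\arg\max_a(Y^a+\zeta^a)$ in a clear round, whatever its window. After $s$ consecutive clear rounds the two runs have the same window, and then they never differ again. So they agree after round $t+i+r$, except with probability at most $T^{-4}+2^{-\lfloor r/s\rfloor}=O(T^{-4})$.

\emph{Step 3: a bounded estimator of the advantage.} Let $Z_i$ be the sum
\[
\sum_{l=0}^{\min(r,\,L-1-i)}\Big(X_{t+i+l}-\max_a\hat Y^a_{t+i+l|t+i}\Big),
\]
clipped to $[-2(r+1)\Delta,\,2(r+1)\Delta]$. Both runs are safe. On $\mathcal G_T$ each summand therefore has absolute value at most $\Delta+3\Lambda\le2\Delta$, and clipping has no effect. The subtracted forecasts are made before round $t+i$, so they are the same in the two runs. By Step 2, the $L$-round values of $\pi^{(i+1)}$ and $\pi^{(i)}$ under $\theta'$ differ by
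\[
\E_{\theta'}^{\pi^{(i+1)}}Z_i-\E_{\theta'}^{\pi^{(i)}}Z_i+O(L/T).
\]
The block plays $\pi^{(\tau+\beta)}$ through round $t+\tau+r$, so its record determines $Z_\tau$. Summing over $i<L$ gives
\[
D_{\theta'}(\pi_j)=2L\,\E_{\theta'}[(2\beta-1)Z_\tau]+O(1).
\]
Apply this to $\theta_j$ and $\theta$. By \eqref{eq:opt}, $\delta_j\le C+CLr\Delta\TV_j$, where $\TV_j$ is the distance between the two laws of the block's record, including $\tau$ and $\beta$.

\emph{Step 4: total variation.} Cut the record just before the first reward at which the running sum of $e_{t'}(\theta_j)$ within the block exceeds one. Let $x=\E[\min(1,E_j)\mid h_t]\le1$. Under $\theta$, a cut has probability at most $x$. By the chain rule, the cut records have divergence at most $Cx$. So \eqref{eq:cut} gives $\TV_j\le C\sqrt x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The bound $R_n^*\le Cn$ was shown in Appendix \ref{app:value}. Fix any comparator policy and run it on the same array $Y$ as ROS. We bound its expected excess reward over the rounds in $(T,\min(2T,n)]$. By Lemma \ref{lem:transfer}, applied to both policies, we may assume $\theta\in\Theta_T$.

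Let $N$ be the number of blocks in the epoch. Block $j$ lasts more than $\tau_j$ rounds, and its existence is independent of $\tau_j$. Hence $\E N\le2T/L$. There are three kinds of rounds.

\emph{Probes.} These occupy at most $C\iota^6$ fixed rounds, and each costs at most $C\sqrt T$ in expectation.

\emph{Reference rounds, and a block interrupted by the horizon.} On $\mathcal G_T$, a safe action earns within $\Delta+2\Lambda\le2\Delta$ of $\max_aY_t^a$. The expected number of these rounds is at most $(r+1)\E N+C\iota^4(L+r)$. Their total cost is at most $C\iota^C(T/L+L)$.

\emph{The first $\ell_j=\tau_j+\beta_j$ rounds of each completed block.} The schedule $(t_j,\ell_j)_j$ is independent of the system, so condition on it. Given $z_{t_j}$ and all earlier rounds, the comparator earns at most $V_{\ell_j}(z_{t_j},0)$ in expectation during these rounds. The mean of this quantity is $\E\Phi_{\ell_j}(b_{t_j})$, while ROS earns $\E V^{\pi_j}_{\ell_j}(b_{t_j})$. By Theorem \ref{thm:value}(b), and after averaging over the schedule, the total cost is at most $\E\sum_{j\le N}(\delta_j+2M_L)$.

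We always have $\delta_j\le CL(1+\|m_{t_j}\|)$, so the exceptional event of Lemma \ref{lem:model} contributes $O(1)$. Lemmas \ref{lem:model} and \ref{lem:block}, with Cauchy--Schwarz, give
\[
\E\sum_{j\le N}\delta_j\le C+C\E N+CLr\Delta\Big(\E N\cdot\E\sum_{j\le N}\min(1,E_j)\Big)^{1/2}\le C\iota^C\big(T/L+\sqrt{TL}\big).
\]
Since $M_L\le C\iota$ and $L=\lceil T^{1/3}\rceil$, the epoch costs at most $C\iota^CT^{2/3}$. The rounds before the first epoch cost $O(1)$. Summing over epochs and taking the supremum over comparators completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dichotomy}]
Constants may now depend on $\theta$. In the coordinates \eqref{eq:split}, $\E z_t$ and $\E\|v_t\|^2$ are bounded. Since $U$ is orthogonal and $\Sigma_d\succ0$, we have $ctI\preceq\operatorname{Cov}(u_t)\preceq CtI$ for large $t$.

\emph{Upper bound in (a).} With probability at least $1-CT^{-3}$, the event $\mathcal G_T$ holds and $\|v_t\|,|\eta_t^a|\le\Lambda$ throughout epoch $T$. The complement costs $O(1)$ by Cauchy--Schwarz. On the good event, consider a non-probe round. Its regret is at most $C\Lambda$. Both $A_t$ and the best action maximize $\ip{f_a}{u_t}$ to within $C\Lambda$.

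The exact maximum is attained at a vertex, which belongs to a unique action $a^\circ$. If the regret is nonzero, then $A_t$ or the best action differs from $a^\circ$. So $|\ip{f_a-f_{a'}}{u_t}|\le C\Lambda$ for some pair with $f_a\ne f_{a'}$, which has probability at most $C\Lambda/\sqrt T$. Including probes, the epoch costs at most $C\Lambda^2\sqrt T$. Now sum over epochs.

\emph{Lower bounds.} For $t>d$, let $\bar z_t=(\bar u_t,\bar v_t)$ be the conditional mean of $z_t$ given $z_{t-d}$ and all $Y_i^a$ with $i<t$. Under any policy, $z_t-\bar z_t$ is a centered Gaussian independent of $(\bar z_t,A_t)$. Its covariance does not depend on $t$, and it is positive definite because $\Sigma_d\succ0$ and $\sigma>0$. So $\bar z_t$ is Gaussian and obeys the moment bounds stated above for $z_t$.

Let $p=\dim u$, and let $\mathcal T$ be the set of $u\in\R^p$ at which at least two actions maximize $\ip{f_a}{u}$. If the system is not separated, $\mathcal T$ contains the normal cone of a shared vertex, which has dimension $p$. If it is separated, the polytope has at least two vertices. Then $\mathcal T$ contains the normal cone of an edge, which has dimension $p-1$.

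On the ball of radius $\sqrt t$, the density of $\bar u_t$ is at least $ct^{-p/2}$. Hence $\bar u_t$ lies in this ball and within distance one of $\mathcal T$ with probability at least $c$ in the first case and $c/\sqrt t$ in the second. (For $p=0$ the event is certain.) Given such a value of $\bar u_t$, Gaussian regression shows that $\|\bar v_t\|\le C$ with probability at least $1/2$.

On the resulting event, $\bar z_t$ is within $C$ of a point $x=(u,0)$ with $u\in\mathcal T$. Some action $a\ne A_t$ is optimal at $x$. The regret of the round is at least the positive part of $\ip{c_a-c_{A_t}}{z_t-x}$. Since $c_a\ne c_{A_t}$, its conditional mean given $(\bar z_t,A_t)$ is at least $c$. Summing over $t$ proves both lower bounds. The last claim of (b) follows from Theorem \ref{thm:main}.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Duplicating actions and padding the state reduce the theorem to $k=4$, $d=5$. We use \eqref{eq:hard} with $\phi=\epsilon n^{-5/6}$, where $\epsilon$ is a small constant chosen after $\gamma$. Write $A_t=(I_t,b_t)$, and call $t\ge2$ a \emph{switch} if $I_t\ne I_{t-1}$. Put $\alpha_t=0$ at a switch and at $t=1$, and $\alpha_t=b_t$ otherwise.

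\subsection{The Cost of a Switch}

Consider first the null system $\chi=0$. In this subsection $C$ is independent of $\gamma$. Along a fixed action sequence, $X_t-w_t$ has variance one. It has covariance $\gamma\alpha_t$ with $X_{t-1}$ and is uncorrelated with earlier rewards. Its prediction is therefore $\gamma\alpha_t\bar\nu_{t-1}S_{t-1}^{-1/2}$, where $\bar\nu_t=\nu_t/\sqrt{S_t}$.

Let $p_t$ be the error variance for $w_t$, and let $q_t$ be the $w$-coordinate of the Kalman gain. The prediction errors of $w_t$ and $X_t-w_t$ have covariance $-\gamma\alpha_tq_{t-1}$. Hence $p_1=\kappa$ and
\begin{equation}\label{eq:scalar}
S_t=1+p_t-2\gamma\alpha_tq_{t-1}-\frac{\gamma^2\alpha_t^2}{S_{t-1}},\qquad
q_t=\frac{p_t-\gamma\alpha_tq_{t-1}}{S_t},\qquad p_{t+1}=p_t+\kappa^2-q_t^2S_t .
\end{equation}
Since $\E w_t=0$, the expected total reward is $\E\sum_{t\ge2}\gamma\alpha_t\bar\nu_{t-1}S_{t-1}^{-1/2}$. The optimal continuation values are given by $\mathcal V_n=0$ and
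\[
\varphi_t(x)=\max_{\alpha\in\{-1,0,1\}}\big\{\gamma\alpha xS_{t-1}^{-1/2}+\mathcal V_t(\alpha)\big\},\qquad
\mathcal V_{t-1}(\alpha_{t-1})=\E_{x\sim\N(0,1)}\varphi_t(x),
\]
where dependence on the earlier $\alpha$'s is suppressed. The optimal value is $V^0=\mathcal V_1(0)$. Define
\[
\gap_t=\varphi_t(\bar\nu_{t-1})-\gamma\alpha_t\bar\nu_{t-1}S_{t-1}^{-1/2}-\mathcal V_t(\alpha_t)\ge0 .
\]

\begin{lemma}\label{lem:switch}
For small $\gamma$, every switch at a round $t<n$ has $\gap_t\ge\gamma^3/8$. At every round $t\ge2$ some non-switching action has zero gap, and every action has $\gap_t\le C(1+|\bar\nu_{t-1}|)$.
\end{lemma}

\begin{proof}
By induction, $p_t\in[\kappa/2,2\kappa]$, $q_t\in[\kappa/3,3\kappa]$ and $|S_t-1|\le2\gamma^2$. For the step in $p_t$, note that $p_{t+1}-p_t=\kappa^2-p_t^2(1+O(\gamma))$. This is $O(\kappa^2)$, positive for $p_t\le3\kappa/4$, and negative for $p_t\ge3\kappa/2$.

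Change $\alpha_t$ alone, and let $\partial$ denote the absolute change of a quantity. Then $\partial S_t\le C\gamma^2$, $\partial q_t\le C\kappa$ and $\partial p_{t+1}\le C\kappa^2$. For $j>t$, use $q_j^2S_j=(p_j-\gamma\alpha_jq_{j-1})^2/S_j$ in \eqref{eq:scalar} to get
\begin{align*}
\partial S_j&\le\partial p_j+2\gamma\,\partial q_{j-1}+2\gamma^2\partial S_{j-1},\\
\partial q_j&\le2\,\partial p_j+2\gamma\,\partial q_{j-1}+C\kappa\,\partial S_j,\\
\partial p_{j+1}&\le(1-\kappa/2)\,\partial p_j+C\kappa\gamma\,\partial q_{j-1}+C\kappa^2\partial S_j .
\end{align*}
Let $\mathsf S,\mathsf Q,\mathsf P$ be the sums of $\partial S_j,\partial q_j,\partial p_j$ over $t<j\le n$. Summing gives
\[
\mathsf S\le C(\mathsf P+\gamma\mathsf Q+\gamma^4),\qquad \mathsf Q\le C(\mathsf P+\kappa+\kappa\mathsf S),\qquad \mathsf P\le C(\kappa+\gamma\mathsf Q+\kappa\mathsf S).
\]
For small $\gamma$, the last two inequalities give $\mathsf P+\mathsf Q\le C\kappa(1+\mathsf S)$. The first then gives $\mathsf S\le C\gamma^4$.

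A continuation rule chooses $\alpha_{j+1}$ from $\bar\nu_t,\dots,\bar\nu_j$ and earns $\gamma\E\sum_{j=t}^{n-1}\alpha_{j+1}\bar\nu_jS_j^{-1/2}$. Keep the rule fixed and change $\alpha_t$. Each $S_j$ is determined before $\bar\nu_j$, so the terms with $j>t$ change by at most $C\gamma^5$ in total. The term $j=t$ changes by at most $C\gamma^3$. Thus $|\mathcal V_t(\alpha)-\mathcal V_t(\alpha')|\le C\gamma^3$ for all $t$, which gives the upper bound on $\gap_t$.

It follows that an optimal rule takes $\alpha_{t+1}=\sign\bar\nu_t$ whenever $|\bar\nu_t|>C\gamma^2$. So it has $\E[\alpha_{t+1}\bar\nu_t]\ge1/2$. For $t<n$, take the rule that is optimal after $\alpha_t=0$, and change $\alpha_t$ to either of $\pm1$. By \eqref{eq:scalar}, $S_t^{-1/2}$ increases by at least $\gamma^2/3$. Hence
\[
\mathcal V_t(\pm1)\ge\mathcal V_t(0)+\gamma^3/6-C\gamma^5\ge\mathcal V_t(0)+\gamma^3/8 .
\]
At every round, including $t=n$, one of the two signs has nonnegative immediate reward. The remaining claims follow.
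\end{proof}

\subsection{The Information in a Switch}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix $\gamma$ as in Lemma \ref{lem:switch}. Constants may now depend on $\gamma$ but not on $\epsilon$ or $n$. Run any policy on the system with sign $\chi$. Feed its data both to the true filter and to the null filter, marking the latter by a superscript $0$. The quantities $\bar\nu_t,\varphi_t,\mathcal V_t,\gap_t$ are computed from the null filter.

Let $N_t$ count switches up to round $t$, and put $N=N_n$. Let $\hat w_t$ be the true prediction of $w_t$, and put $W=\max_{t\le n}|\hat w_t|$. Since $\hat w_t$ is a martingale, Doob's inequality gives $\E_\chi W^2\le Cn$.

\emph{Step 1: comparing the filters.} Let $e_1$ be the direction of $w$ in the state, so that $\Gamma e_1=e_1$ and $\ip{c_a^0}{e_1}=1$. Put $x_t=m_t^0-m_t-\chi\phi I_t\hat w_te_1$. The two predictions of $X_t$ differ by $\ip{c_{A_t}^0}{x_t}$. We have $x_1=0$ and
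\[
x_{t+1}=F_t^0x_t+(K_t^0-K_t)\nu_t+\chi\phi\,(I_t\hat w_t-I_{t+1}\hat w_{t+1})e_1 .
\]
Lemma \ref{lem:filter}(c) gives $\|K_t^0-K_t\|+|S_t^0-S_t|\le C\phi$. So the forcing term has norm at most $C\phi(|\nu_t|+W\mathbf 1\{I_{t+1}\ne I_t\})$. By Lemma \ref{lem:filter}(a) and Young's convolution inequality, for $l\in\{1,2\}$ and $t\le n$,
\begin{equation}\label{eq:young}
\sum_{i\le t}\|x_i\|^l\le C\phi^l\Big(\sum_{i\le n}|\nu_i|^l+W^lN_t\Big).
\end{equation}
As $N^2\le nN$, the case $l=1$ gives $\E_\chi\sum_t\|x_t\|\le Cn^{1/6}(1+\sqrt{\E_\chi N})$.

\emph{Step 2: the reward.} Outside the $w$-coordinate, $m_t^0-m_t$ equals $x_t$. The true prediction of $X_t$ is therefore
\[
(1+\chi\phi I_t)\hat w_t+\gamma\alpha_t\bar\nu_{t-1}(S^0_{t-1})^{-1/2}+O(\|x_t\|).
\]
The middle terms sum to $V^0-\sum_{t\ge2}\gap_t+\sum_{t<n}[\varphi_{t+1}(\bar\nu_t)-\mathcal V_t(\alpha_t)]$. Given the past and $A_t$, the variable $\bar\nu_t$ is Gaussian with mean $O(\|x_t\|)$ and variance $1+O(\phi)$. The function $\varphi_{t+1}$ is then fixed and $1$-Lipschitz. So each bracket has conditional mean $O(\|x_t\|+\phi)$, and
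\begin{equation}\label{eq:reward}
\E_\chi\sum_tX_t=V^0+\chi\phi\,\E_\chi\sum_tI_tw_t-\E_\chi\sum_t\gap_t+O\big(n^{1/6}(1+\sqrt{\E_\chi N})\big).
\end{equation}

\emph{Step 3: a policy that knows $\chi$.} Use group $1$ before round $t_0=\lceil n/2\rceil$, and group $\chi\sign\hat w_{t_0}$ from then on. Except at the one possible switch, choose an action with zero gap. We have $\E|\hat w_{t_0}|\ge\E|w_{t_0}|-C\ge c\sqrt n$ for large $n$. By \eqref{eq:reward} and Lemma \ref{lem:switch}, this policy earns at least
\begin{equation}\label{eq:informed}
V^0+c_1\epsilon n^{2/3}-Cn^{1/6}
\end{equation}
for a constant $c_1>0$.

\emph{Step 4: a learner that does not know $\chi$.} Put $y=(\E_{+}N+\E_{-}N)/(2n^{2/3})$. Cut the record just before the first reward with $N_t>n^{2/3}$. By the chain rule and \eqref{eq:young} with $l=2$, the divergence of the cut record under $\chi$ from that under the null system is at most $C\phi^2n^{5/3}=C\epsilon^2$. So \eqref{eq:cut}, Markov's inequality and the triangle inequality give $\TV(\Prob_+,\Prob_-)\le C\epsilon+2y$.

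The observable sum $Z=\sum_tI_tX_t$ satisfies $\E_\chi Z^2\le Cn^3$ and $\E_\chi|Z-\sum_tI_tw_t|\le Cn$. Average \eqref{eq:reward} over $\chi$, and apply \eqref{eq:cs} to $Z$ and Lemma \ref{lem:switch} to the gaps. The learner's average reward is at most
\[
V^0+C\epsilon n^{2/3}\sqrt{\epsilon+y}-\frac{\gamma^3}{8}\,yn^{2/3}+Cn^{1/6}+Cn^{1/2}\sqrt y
\ \le\ V^0+C\epsilon^{3/2}n^{2/3}+Cn^{1/3},
\]
where the last step maximizes over $y\ge0$. Choose $\epsilon$ with $C\epsilon^{3/2}\le c_1\epsilon/2$. Comparing with \eqref{eq:informed} shows that $R_n-R_n^*\ge cn^{2/3}$ for at least one sign $\chi$.

Finally, replace the unit eigenvalue by $1-n^{-6}$. The two systems remain in $\Theta$ and have $\rho(\Gamma)<1$. By Lemma \ref{lem:transfer} with $T=n$, the value of every policy changes by $O(1)$, so the lower bound persists.
\end{proof}

\end{document}
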